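# The Price of Coefficient Design in Diffusion Models with Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yan showed that the DDPM sampler adapts to the intrinsic dimension of the data under one particular choice of coefficients, and asked whether this choice is necessary. Recent work suggests that it is not, but measures the score error under distributions other than those used in training. We determine how far the coefficients can be relaxed under the usual training error.

Each design has an explicit exponent $J$, equal to the ambient dimension $d$ times a measure of its variance mismatch. For a broad class of designs and every low-dimensional target, $e^{-J/2}$ is a sharp threshold, up to lower-order terms in the exponent. Smaller score errors are harmless, while larger ones can steer the output to any prescribed distribution. One standard design has $J\asymp d\log^2T/T^2$, where $T$ is the number of steps. It fails even with exact scores once the data contain white-noise outliers of total mass about $e^{-J}$.

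We then characterize the dimension-free designs. The design of Li and Yan is the only one whose output error is bounded by the variational loss plus a dimension-free term. Finally, under score error, no design remains dimension-free when the data may carry a small amount of ambient noise.

## 1 Introduction

Diffusion models generate a sample by repeatedly denoising a Gaussian vector with learned score functions (Ho et al., 2020; Song et al., 2021). In practice the number of steps is far smaller than the dimension of the data. A leading explanation is that natural data have low intrinsic dimension (Pope et al., 2021). This paper asks which samplers that explanation covers.

### 1.1 Diffusion models and coefficient design

Let $\beta_t\in(0,1)$ be learning rates, and put $\alpha_t=1-\beta_t$ and $\overline\alpha_t=\prod_{i\le t}\alpha_i$. Given score estimates $s_t$ and independent $Z_t\sim\mathcal N(0,I_d)$, the DDPM sampler iterates

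$$Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\qquad t=T,\dots,2.\tag{1.1}$$

A *design* is a sequence $(\eta_t,\sigma_t)_{t=2}^T$ with $\eta_t\in\mathbb R$ and $\sigma_t\ge0$. Li and Yan (2024a) studied

$$\eta_t^\star=\beta_t,\qquad \sigma_t^{\star2}=\frac{\beta_t(\alpha_t-\overline\alpha_t)}{1-\overline\alpha_t}.\tag{1.2}$$

For data of intrinsic dimension $k$, they bounded the total variation error by $\widetilde O(k^2/\sqrt T+\varepsilon_{\mathsf{score}})$. Here $\varepsilon_{\mathsf{score}}$ is the $L^2$ score error along the forward process. They compared (1.2) numerically with the common alternative

$$\eta_t=\sigma_t^2=\beta_t.\tag{1.3}$$

### 1.2 Limitations of existing results

The rate for (1.2) has since been improved to $\widetilde O(k/T)$ through the work of Potaptchik et al. (2024), Huang et al. (2024), Li and Yan (2024b) and Liang et al. (2025). The last paper also treats a family of designs with one free parameter per step.

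The necessity of these designs is less well understood. Li and Yan (2024a) and Liang et al. (2025) proved that other coefficients incur a dimension-dependent error in a *single step*. Such errors may cancel, and Li and Yan left open whether their design is unique for the error of the output.

The closest work to ours is Cai, Jiao and Li (2026). They prove an $\widetilde O(k/T)$ bound for a broad class of designs, including (1.3), and conclude that adaptation is insensitive to the coefficients. Their score error, however, is measured along an auxiliary process that depends on the design. They ask whether, and by how much, this distribution shift matters. For general targets under the usual score error, the best guarantee we know for (1.3) requires $\widetilde O(d)$ steps (Li and Yan, 2024b).

Xun and Price (2026) and F. Chen et al. (2026) prove lower bounds for arbitrary samplers. Those bounds grow with the intrinsic dimension of the hard instance and do not distinguish between designs.

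### 1.3 Our contributions

We answer both questions. All our lower bounds concern the law of the output.

- **The exact price of a design.** The distribution shift multiplies the score error by $e^{J/2}$, and this exponent is sharp for every low-dimensional target (Theorem 1). With polynomially accurate scores, design (1.3) needs order $\sqrt{d\log d}$ steps even for a point mass.
- **Failure with exact scores.** Exponentially rare outliers can capture a sampler whose iterates are slightly too noisy. We find the sharp exponent of their mass, and show that too little noise has no such effect (Theorem 2).
- **Uniqueness.** We characterize the dimension-free designs in three error models (Corollary 1), and prove a uniqueness theorem for (1.2) among all designs (Theorem 3).
- **A limit for every design.** If the data may carry ambient noise just above the early-stopping level, every schedule and every design needs $\widetilde\Omega(\sqrt d)$ steps to tolerate score error (Theorem 4). This is tight.

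Several ingredients are borrowed. The variance recursion and auxiliary marginals below are those of Cai, Jiao and Li (2026), and the mismatch is known empirically as exposure bias (Ning et al., 2024). We control posteriors by covering, as in Li and Yan (2024a), and truncate score errors on a bad set, as in Lee et al. (2022). The freedom to alter a score away from its typical set also underlies Xun and Price (2026).

## 2 Problem set-up

**Forward process and score functions.** Let $X_0\sim p_{\mathsf{data}}$ and $X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}\,W$, with $W$ standard Gaussian. Let $s_t^\star$ be the score of $X_t$, and define

$$\varepsilon_{\mathsf{score}}^2=\frac1T\sum_{t=1}^T\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2.\tag{2.1}$$

**The DDPM sampler.** We start (1.1) from $Y_T\sim\mathcal N(0,(1-\overline\alpha_T)I_d)$. This law is within $O(\sqrt d\,\overline\alpha_T)$ of $\mathcal N(0,I_d)$ in total variation, and it keeps $d$ out of the initialization error. Put

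$$\nu_t=\frac{1-\overline\alpha_t}{\overline\alpha_t},\quad a_t=\frac{\eta_t}{\overline\alpha_t},\quad b_t=\frac{\sigma_t^2}{\overline\alpha_t},\quad y_t=\frac{Y_t}{\sqrt{\overline\alpha_t}},\quad S_t(y)=\sqrt{\overline\alpha_t}\,s_t(\sqrt{\overline\alpha_t}\,y).$$

Then (1.1) reads

$$y_{t-1}=y_t+a_tS_t(y_t)+\sqrt{b_t}\,Z_t,\qquad y_T\sim\mathcal N(0,\nu_TI_d).$$

We work in this scale, which changes no divergence. Write $p_t$ for the law of $y_t$, and $q_t=p_{\mathsf{data}}*\mathcal N(0,\nu_tI_d)$. The density of $\mathcal N(0,vI_d)$ is $\varphi_v$.

The exact score is $S_t^\star(y)=(m_t(y)-y)/\nu_t$, where $m_t$ is the posterior mean of $X_0$. Design (1.2) becomes $a_t=\nu_t-\nu_{t-1}$ and $b_t=a_t\nu_{t-1}/\nu_t$.

**Variance mismatch.** On a point mass with exact scores, $y_t$ has covariance $v_tI_d$, where

$$v_T=\nu_T,\qquad v_{t-1}=(1-a_t/\nu_t)^2v_t+b_t.\tag{2.2}$$

Define $\delta_t=v_t/\nu_t-1$ and

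$$\mathcal J(x)=\frac d2\big(x-\log(1+x)\big),\qquad J=\max_{t\ge2}\mathcal J(\delta_t),\qquad J_+=\max_{t\ge2}\mathcal J(\max\{\delta_t,0\}).$$

All the $\delta_t$ vanish if and only if

$$\sigma_t^2=\alpha_t-\overline\alpha_t-\frac{(1-\overline\alpha_t-\eta_t)^2}{1-\overline\alpha_t}\qquad(2\le t\le T).\tag{2.3}$$

This is the family of Song et al. (2021) and Liang et al. (2025), and it contains (1.2).

**Target data distribution.** Let $k,R\ge1$ and $K=k\log T$. We write $\mu\in\mathcal M_k$ if the support of $\mu$ lies in the centered ball of radius $R$ and can be partitioned into at most $e^K$ cells of diameter at most $\sqrt{\nu_1}$. The covering assumption of Li and Yan (2024a) implies this, up to a constant factor in $k$. We set

$$r_t=\mu*\mathcal N(0,v_tI_d),\qquad \varepsilon_{\mathsf{disc}}=\frac{k\log^2T}{\sqrt T}.$$

When $p_{\mathsf{data}}=\mu$, the law $r_1$ is the data with a slightly different amount of terminal noise. Pinsker's inequality gives $\mathsf{TV}(q_1,r_1)\le\sqrt{\mathcal J(\delta_1)/2}$.

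**Learning rate schedule and regular designs.** Except in Theorems 3 and 4, we assume that $T$ is sufficiently large and that

$$h_t:=\frac{\nu_t}{\nu_{t-1}}-1\asymp\frac{\log T}T,\qquad T^{-O(1)}\le\nu_1\le\frac1T,\qquad \nu_T\ge TR^2.\tag{2.4}$$

The schedules of Li and Yan (2024a) and Cai, Jiao and Li (2026) satisfy (2.4) when their constants are suitably large. A design is *regular* if

$$\eta_t\asymp\sigma_t^2\asymp\beta_t,\qquad \max_t|\delta_t|\lesssim\frac{\log^2T}T.\tag{2.5}$$

This is essentially the class of Cai, Jiao and Li. Constants $c,C>0$ depend only on those in (2.4) and (2.5), and never on $d$.

For design (1.3), the recursion (2.2) gives $\delta_{t-1}=(\delta_t+h_t^2)/(1+h_t)$, a convex combination of $\delta_t$ and $h_t$. Hence

$$\Big(1-\frac{\nu_t}{\nu_T}\Big)\min_ih_i\ \le\ \delta_t\ \le\ \Big(1-\frac{\nu_t}{\nu_T}\Big)\max_ih_i.\tag{2.6}$$

So (1.3) is regular, with $J=J_+\asymp d\log^2T/T^2$.

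## 3 Main results

### 3.1 The price of a design under score error

Our first theorem gives matching bounds for each design and each target. It is proved in Section 4.

**Theorem 1.** *Consider a regular design and any $p_{\mathsf{data}}=\mu\in\mathcal M_k$.*

*(a) Every score estimate satisfies*

$$\mathsf{TV}(r_1,p_1)\le C\varepsilon_{\mathsf{disc}}+C\exp\Big(\frac J2+C\sqrt{J\log T}\Big)\,\varepsilon_{\mathsf{score}}\sqrt{\log T}.$$

*(b) For every distribution $\rho$ on the centered ball of radius $2R$, there is a score estimate with*

$$\varepsilon_{\mathsf{score}}\le(dT)^C\exp\Big(-\frac J2+C\sqrt{J\log T}\Big)\qquad\text{and}\qquad \mathsf{TV}\big(p_1,\ \rho*\mathcal N(0,b_2I_d)\big)\le C\varepsilon_{\mathsf{disc}}.$$

*For a suitable $\rho$, both $\mathsf{TV}(q_1,p_1)$ and $\mathsf{TV}(r_1,p_1)$ are at least $1-C\varepsilon_{\mathsf{disc}}$.*

When $J\gg\log(dT)$, the accuracy that a design requires is therefore $\exp(-(1+o(1))J/2)$. The output in part (b) is essentially unrelated to the target, so rescaling or denoising it cannot repair the failure. A design tolerates polynomially small score error only if $|\delta_t|\lesssim\sqrt{\log(dT)/d}$ for all $t\ge2$.

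For example, take design (1.3) with $\varepsilon_{\mathsf{score}}=d^{-A}$ for a constant $A>0$, and $k\le d^{1/5}$. Part (a) makes the error vanish as $d\to\infty$ when $T=C_A\sqrt{d\log d}$. Part (b) applies at this accuracy whenever $T\le c_A\sqrt{d\log d}$.

**Remark 1.** The discretization term in (a) can be brought to the best known rate. Let $\widehat\varepsilon$ be the error (2.1) measured under $r_t$ instead of $q_t$. Suppose that every estimate satisfies $\mathsf{TV}(r_1,p_1)\le A+B\widehat\varepsilon$, with $B\le T$. We show in Appendix A.3 that every estimate then satisfies

$$\mathsf{TV}(r_1,p_1)\lesssim A+\frac1T+B\exp\Big(\frac J2+C\sqrt{J\log(dT)}\Big)\varepsilon_{\mathsf{score}}.$$

Cai, Jiao and Li (2026, Theorem 1) prove this hypothesis with $A=Ck\log^4T/T$ and $B=C\log^{3/2}T$. They assume the covering condition of Li and Yan, their own schedule, $\eta_t\lesssim\beta_t\lesssim\sigma_t^2$ and $|\delta_t|\le c\log^2T/T$. Our change of initialization adds $O(\sqrt d\,\overline\alpha_T)$ to $A$. No other statement here uses their theorem.

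### 3.2 Exact scores and rare outliers

The estimate in Theorem 1(b) is adversarial. The same exponent appears when the sampler uses the exact scores of data that are low-dimensional with overwhelming probability. The proof is in Appendix B.

**Theorem 2.** *Run a regular design with the exact scores of $p_{\mathsf{data}}=(1-w)\mu+w\rho$.*

*(a) Let $\mu\in\mathcal M_k$ and let $\rho$ be any distribution on $\mathbb R^d$. If*

$$w\le\exp\big(-J_+-C\sqrt{J_+\log T}-CK-C\log d\big),$$

*then $\mathsf{TV}(r_1,p_1)\le C\varepsilon_{\mathsf{disc}}$.*

*(b) Suppose that $\eta_t=\eta_t^\star$ and $\sigma_t\ge\sigma_t^\star$ for all $t$. Let $\mu$ be the point mass at the origin, and let $\rho=\mathcal N(0,\tau I_d)$ with $0<\tau\le\delta_{t_0}\nu_{t_0}$ for some $t_0\ge2$. Put $J_0=\mathcal J(\tau/\nu_{t_0})$ and fix $\theta\in(0,1)$. If $T$ and $J_0/\log T$ exceed a constant depending on $\theta$, and $e^{-(1-\theta)J_0}\le w<1$, then*

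$$\mathbb P\Big(\|y_1\|^2\ge d\big(\nu_1+(1-\theta)\tau\big)\Big)\ge1-\frac1T.$$

To see that the exponents match, take design (1.3) with $h_t\equiv h$ and $dh^2\gg K+\log d$. By (2.6), we may choose $\tau=1$ and $\nu_{t_0}=(1+o(1))/h$. Then both $J_0$ and $J_+$ equal $(1+o(1))dh^2/4$, so the critical outlier mass is

$$w=\exp\big(-(1+o(1))\,dh^2/4\big).$$

Above it, nearly every output has at least the magnitude of white noise, although nearly every data point is zero. Design (1.2) has $J_+=0$ and is unaffected by outliers near this threshold.

The example extends to any $\mu$ supported on a $k$-dimensional subspace. Add the outlier noise only in the $d-k$ normal directions, where the sampler then evolves independently.

### 3.3 Uniqueness of coefficient design

We can now say exactly which designs are dimension-free. The next two results are proved in Appendix C.

**Corollary 1.** *Fix $T$, $k$, a schedule and a regular design, and let $d\to\infty$. In each model below, consider the worst case of $\mathsf{TV}(q_1,p_1)$ over $\mu\in\mathcal M_k$ and the permitted perturbations. Its limit superior is at most $C\varepsilon_{\mathsf{disc}}$ if the stated condition holds. Otherwise it tends to $1$.*

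| Model | Condition |
|---|---|
| Exact scores, $p_{\mathsf{data}}=\mu$ | $\delta_1=0$ |
| Exact scores, arbitrary outliers of mass at most $e^{-\sqrt d}$ | $\delta_1=0$ and $\delta_t\le0$ for all $t$ |
| $p_{\mathsf{data}}=\mu$ and $\varepsilon_{\mathsf{score}}\le e^{-\sqrt d}$ | $\delta_t=0$ for all $t$, that is, (2.3) |

The last condition leaves one free parameter per step. That parameter is fixed by asking the training objective to certify the output. Define

$$\mathcal L=\mathsf{KL}(q_T\|p_T)+\frac12\sum_{t=2}^T\frac{\eta_t^{\star2}}{\sigma_t^{\star2}}\,\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2.$$

This is the initialization error plus the excess variational loss of DDPM. It does not depend on the design used for sampling.

**Theorem 3.** *Fix any schedule and any design, regular or not. Consider the supremum of*

$$\mathsf{KL}(q_1\|p_1)-\mathcal L$$

*over all dimensions $d$, all point-mass targets in $\mathbb R^d$, and all estimates with $\mathcal L<\infty$. It equals $0$ for design (1.2) and $+\infty$ for every other design.*

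For general $\mu\in\mathcal M_k$ with $\varepsilon_{\mathsf{disc}}\le1$, Lemma 2 below shows that (1.2) satisfies $\mathsf{KL}(q_1\|p_1)\le\mathcal L+C\varepsilon_{\mathsf{disc}}^2$ under (2.4). In continuous time, the corresponding diffusion coefficient is known to minimize a path-space divergence (Y. Chen et al., 2024). Theorem 3 concerns the output law and determines all $2(T-1)$ discrete coefficients.

### 3.4 No design adapts to an unknown noise floor

One might hope to extend the theory to low-dimensional data observed with a little ambient noise. The next result rules this out for every design, even when the noise variance is known to take one of two values. It is proved in Appendix D.

**Theorem 4.** *Fix any schedule, any design, and any $\lambda$ with $4\nu_1\le\lambda\le1$. For at least one of two targets, the point mass at the origin and $\mathcal N(0,\lambda I_d)$, there is a score estimate with*

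$$\varepsilon_{\mathsf{score}}^2\le CdT^4\beta_1^{-2}e^{-cd/T^2}\qquad\text{and}\qquad \mathsf{TV}(q_1,p_1)\ge1-CTe^{-cd/T^2}.$$

*Here $c,C>0$ are universal.*

If $\beta_1$ and the score accuracy are inverse polynomial in $d$, every design thus needs $T\gtrsim\sqrt{d/\log d}$.

This is tight up to logarithmic factors. Assume (2.4) and $T\ge\sqrt d\log^2T$. On every target $\mu*\mathcal N(0,\lambda I_d)$ with $\mu\in\mathcal M_k$ and $0\le\lambda\le1$, design (1.2) satisfies

$$\mathsf{TV}(q_1,p_1)\lesssim\varepsilon_{\mathsf{disc}}+\frac{\sqrt d\log T}T+\varepsilon_{\mathsf{score}}\sqrt{\log T}.\tag{3.1}$$

A $\sqrt d$ barrier on Gaussian targets was known for a fixed discretization (Jiao et al., 2025). With exact scores, other linear samplers handle Gaussians in polylogarithmically many steps (Liu, 2026; Becker et al., 2026). Theorem 4 shows that no tuning of (1.1) achieves such a speedup while remaining stable under score error.

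## 4 Analysis of general coefficient designs (Proof of Theorem 1)

We may assume $\varepsilon_{\mathsf{disc}}\le1$, since otherwise both parts are trivial. The proof has three ingredients:

1. With exact scores, the whole trajectory is close to a Markov chain with marginals $r_t$.
2. On typical points of $r_t$, the ratio $r_t/q_t$ is about $e^{\mathcal J(\delta_t)}$.
3. Changing the score on those points gives control of the rest of the trajectory.

### 4.1 Step 1: posterior moments at a mismatched noise level

Fix $t$. Let $U\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent, and put $y=U+\sqrt{v_t}Z$, so that $y\sim r_t$. For $u$ in the support of $\mu$, write

$$x=\frac{u-U}{\sqrt{\nu_t}},\qquad f=\frac{\|y-U\|^2-\|y-u\|^2}{2\nu_t}=\sqrt{1+\delta_t}\,Z^\top x-\frac{\|x\|^2}2.$$

Let $F_\gamma=\int e^{\gamma f}\,d\mu$, and let $\langle\cdot\rangle_\gamma$ denote the average over $u$ under $F_\gamma^{-1}e^{\gamma f}d\mu$. This measure is the posterior at noise level $\nu_t/\gamma$. With $\overline\gamma=1/(1+\delta_t)$, we have

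$$q_t(y)=\varphi_{\nu_t}(y-U)F_1,\qquad r_t(y)=\varphi_{v_t}(y-U)F_{\overline\gamma}.\tag{4.1}$$

**Lemma 1.** *For $\gamma\in[1/2,2]$,*

$$\mathbb EF_\gamma^{-1}\le e^{CK}\qquad\text{and}\qquad \mathbb E\big\langle e^{c(\|x\|^2+|f|)}\big\rangle_\gamma\le e^{CK}.$$

*In particular, $\mathbb E\langle(\|x\|^2+|f|)^j\rangle_\gamma\lesssim K^j$ for $1\le j\le4$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Step 2: comparing the sampler with a reference chain

Let $\overline m_t(y)$ be the posterior mean at noise level $v_t$. Define a Markov chain starting from $r_T$ as follows. Given $y_t$, draw $u$ from that posterior and set

$$y_{t-1}=y_t+\frac{a_t}{\nu_t}(u-y_t)+\sqrt{b_t}Z_t.$$

If $y_t\sim r_t$, then $(u,y_t)$ has the law of $(U,U+\sqrt{v_t}Z)$. By (2.2), it follows that $y_{t-1}\sim r_{t-1}$. Let $P$ be the path law of this chain, and $Q$ that of the sampler.

**Lemma 2.** *With $\widehat m_t(y)=y+\nu_tS_t(y)$,*

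$$\mathsf{KL}(P\|Q)=\mathsf{KL}(r_T\|p_T)+\mathcal D+\sum_{t=2}^T\frac{a_t^2}{2b_t\nu_t^2}\,\mathbb E_{r_t}\|\overline m_t-\widehat m_t\|^2.\tag{4.2}$$

*The term $\mathcal D$ does not depend on the estimates and vanishes for a point mass. Moreover $\mathcal D\lesssim\varepsilon_{\mathsf{disc}}^2$, and*

$$\mathsf{KL}(P\|Q)\lesssim\varepsilon_{\mathsf{disc}}^2+\sum_{t=2}^T\frac{a_t^2}{b_t}\,\mathbb E_{r_t}\|S_t-S_t^\star\|^2.$$

*Proof.* See Appendix A.2. ∎

Given sets $\mathcal B_t$, replace $S_t$ by $S_t^\star$ on $\mathcal B_t$, and call the resulting path law $\widetilde Q$. The two samplers agree until some $y_t$ enters $\mathcal B_t$. Hence

$$\mathsf{TV}(Q,\widetilde Q)\le\sum_tr_t(\mathcal B_t)+\mathsf{TV}(P,\widetilde Q).$$

Lemma 2 and Pinsker's inequality now give

$$\mathsf{TV}(P,Q)\lesssim\varepsilon_{\mathsf{disc}}+\sum_{t=2}^Tr_t(\mathcal B_t)+\Big(\sum_{t=2}^T\frac{a_t^2}{b_t}\int_{\mathcal B_t^c}\|S_t-S_t^\star\|^2\,dr_t\Big)^{1/2}.\tag{4.3}$$

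### 4.3 Step 3: the likelihood ratio between $r_t$ and $q_t$

Write $J_t=\mathcal J(\delta_t)\asymp d\delta_t^2$ and $\Gamma_t(z)=|\delta_t|(\sqrt{dz}+z)$. Direct computation gives

$$\ell_t:=\log\frac{\varphi_{v_t}(y-U)}{\varphi_{\nu_t}(y-U)}=J_t+\frac{\delta_t}2\big(\|Z\|^2-d\big).$$

By the chi-square bounds of Lemma 5 in Appendix E,

$$\mathbb P\big(|\ell_t-J_t|>\Gamma_t(z)\big)\le2e^{-z}.\tag{4.4}$$

Regularity gives $\Gamma_t(2\log T)\le C\sqrt{J_t\log T}+1$.

**Lemma 3.** *For every $z>0$,*

$$r_t\big\{r_t>2e^{J_t+\Gamma_t(z)}q_t\big\}\le4e^{-z},\qquad r_t\big\{r_t<e^{J_t-\Gamma_t(z)-1}q_t\big\}\le2e^{-z}+C|\delta_t|K.$$

*Proof.* By (4.4), every set $\mathcal A$ satisfies $r_t(\mathcal A)\le e^{J_t+\Gamma_t(z)}q_t(\mathcal A)+2e^{-z}$. For the first set in the lemma, the first term on the right is at most $r_t(\mathcal A)/2$. This proves the first bound.

By (4.1), $\log(r_t/q_t)(y)=\ell_t+\log F_{\overline\gamma}-\log F_1$. Since $\partial_\gamma\log F_\gamma=\langle f\rangle_\gamma$, Lemma 1 gives $\mathbb E|\log F_{\overline\gamma}-\log F_1|\lesssim|\delta_t|K$. Markov's inequality and (4.4) prove the second bound. ∎

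### 4.4 Step 4: proof of the upper bound

Apply (4.3) with $\mathcal B_t=\{r_t>2e^{J_t+\Gamma_t(2\log T)}q_t\}$. By Lemma 3, $\sum_tr_t(\mathcal B_t)\le4/T$.

Outside $\mathcal B_t$ we change measure to $q_t$, at the cost of a factor $Ce^{J+C\sqrt{J\log T}}$. Finally,

$$\frac{a_t^2}{b_t}\,\mathbb E_{q_t}\|S_t-S_t^\star\|^2=\frac{\eta_t^2}{\sigma_t^2}\,\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2,\qquad \frac{\eta_t^2}{\sigma_t^2}\lesssim\beta_t\le h_t\lesssim\frac{\log T}T.$$

Summing over $t$ proves part (a).

### 4.5 Step 5: steering the output

By (2.4) and (2.5), the quantities $R$, $\nu_t$, $1/\nu_t$ and $1/a_t$ are at most $T^C$. Choose $M=(dT)^{C_1}\ge4R$ with $C_1$ so large that

$$\mathbb E\big[(1+\|y\|^2)\mathbf 1\{\|y\|>M/4\}\big]\le e^{-dT}\quad\text{for }y\sim\mathcal N(u,vI_d),\ \|u\|\le R,\ v\le2\nu_T.\tag{4.5}$$

Let $\mathcal H=\{\|y\|\ge M\}$, and fix a point $y^\circ$ of norm $2M$.

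**Construction.** Let $t_0\ge2$ attain the maximum defining $J$. Put

$$\mathcal A_{t_0}=\big\{r_{t_0}\ge e^{J-\Gamma_{t_0}(2\log T)-1}q_{t_0}\big\},\qquad \mathcal A_t=\mathcal H\quad(2\le t<t_0),$$

and $\mathcal A_t=\emptyset$ for all other $t$. Use the exact score outside $\mathcal A_t$. On $\mathcal A_t$, set

$$S_t(y)=\frac{g_t(y)-y}{a_t},\qquad\text{so that}\qquad y_{t-1}=g_t(y_t)+\sqrt{b_t}Z_t.$$

For $t\ge3$ take $g_t\equiv y^\circ$. This determines $p_2$, which has a density. There is therefore a measurable map $g_2$ into the ball of radius $2R$ that pushes $p_2$ forward to $\rho$.

**The output.** The iterate $y_{t_0}$ is generated with exact scores. By (4.3) and Lemma 3, it lies in $\mathcal A_{t_0}$ with probability at least $1-C\varepsilon_{\mathsf{disc}}$. By (4.5), each move to $y^\circ$ leaves the next iterate in $\mathcal H$, except with probability $e^{-dT}$.

Hence $y_1=g_2(y_2)+\sqrt{b_2}Z_2$ with probability at least $1-C\varepsilon_{\mathsf{disc}}$. The right-hand side has law $\rho*\mathcal N(0,b_2I_d)$.

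**The score error.** The definition of $\mathcal A_{t_0}$, together with (4.5) and $J\le d$, gives $q_t(\mathcal A_t)\le Ce^{-J+C\sqrt{J\log T}}$ for every $t$. On $\mathcal A_t$, the squared error in the original scale is

$$(1+\nu_t)\|S_t(y)-S_t^\star(y)\|^2\le(dT)^C(1+\|y\|^2).$$

Splitting its integral at $\|y\|=M$ and using (4.5) gives the stated bound on $\varepsilon_{\mathsf{score}}$.

For the last assertion, let $\rho$ be the point mass at $(2R,0,\dots,0)$. Test whether the first coordinate exceeds $3R/2$. Since $\nu_1,v_1,b_2\le2/T$, Chebyshev's inequality shows that this test separates $\rho*\mathcal N(0,b_2I_d)$ from both $q_1$ and $r_1$ with error $O(1/T)$. This completes the proof of Theorem 1. ∎

## 5 Discussion

With exact scores and exactly low-dimensional data, a regular design need only get its final variance right. Rare outliers forbid excess variance at every step, and score error forbids any mismatch. Asking the variational loss to certify the output leaves only the design of Li and Yan.

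Our lower bounds are worst-case statements, and we do not claim that trained networks attain them. It would be useful to know which training procedures control the error at neighboring noise levels well enough to remove the factor $e^{J/2}$. Theorem 4 also uses the one-step form (1.1) with prespecified scalar coefficients. It does not cover multistep methods or variances computed from the current iterate.

## Appendix A. Proofs of auxiliary results

### A.1 Proof of Lemma 1

For $|A|\le4$ and $B\in[1/4,2]$, let

$$\Phi(A,B)=\int\exp\big(AZ^\top x-B\|x\|^2/2\big)\,d\mu.$$

*A negative moment.* Let $\mathcal C(U)$ be the cell containing $U$, and let $\overline x$ be the $\mu$-average of $x$ over it. Then $\|\overline x\|\le1$, and Jensen's inequality gives $\Phi\ge\mu(\mathcal C(U))\exp(AZ^\top\overline x-1)$. The expectation of $1/\mu(\mathcal C(U))$ is at most the number of cells. Therefore $\mathbb E\Phi^{-1}\le Ce^K$.

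*A positive moment.* Condition on $U$. In the $i$th cell write $x=x_i+x'$, where $x_i$ corresponds to a fixed point of the cell and $\|x'\|\le1$. Since $\|x\|^2\ge\|x_i\|^2/2-1$,

$$\Phi\le e\sum_i\exp\big(AZ^\top x_i-\|x_i\|^2/16\big)\int_{\mathcal C_i}e^{AZ^\top x'}d\mu.$$

Take $\theta=1/256$. Subadditivity of $z\mapsto z^\theta$, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\Phi^\theta\le e\sum_i\exp\big(\theta^2A^2\|x_i\|^2-\theta\|x_i\|^2/16+\theta A^2/2\big)\le Ce^K.$$

*Conclusion.* With $A=\gamma\sqrt{1+\delta_t}\le3$, we have $F_\gamma=\Phi(A,\gamma)$ and

$$\big\langle e^{\|x\|^2/8+|Z^\top x|}\big\rangle_\gamma\le\frac{\Phi(A+1,\gamma-\frac14)+\Phi(A-1,\gamma-\frac14)}{\Phi(A,\gamma)}.$$

Raise both sides to the power $\theta/2$ and take expectations. Jensen's inequality on the left and Cauchy–Schwarz on the right prove the exponential bound. The polynomial moments follow by integrating the resulting tail bound. ∎

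### A.2 Proof of Lemma 2

Given $y_t$, let $\xi=a_t(u-\overline m_t(y_t))/(\nu_t\sqrt{b_t})$, where $u$ is the posterior draw. Then $\xi$ is centered. After a common affine change of variables, the two transition kernels are the law of $\xi+Z_t$ and $\mathcal N(\omega,I_d)$, with $\omega=a_t(\widehat m_t-\overline m_t)/(\nu_t\sqrt{b_t})$. Their divergence is

$$D_t+\frac{\|\omega\|^2}2,\qquad\text{where}\quad D_t=\mathsf{KL}\big(\mathrm{law}(\xi+Z_t)\,\|\,\mathcal N(0,I_d)\big).$$

The chain rule gives (4.2) with $\mathcal D=\sum_t\mathbb ED_t$. This identity needs only $b_t>0$.

Put $\vartheta_t=a_t^2/(b_t\nu_t)\lesssim\log T/T$, so that $\xi=\sqrt{\vartheta_t}(x-\langle x\rangle_{\overline\gamma})$. Let $\xi'$ be a conditionally independent copy of $\xi$, and let $\Psi(z)=z^2e^z$. We bound KL by $\chi^2$, then use $\langle\xi^\top\xi'\rangle_{\overline\gamma}=0$ and the convexity of $\Psi$ on $[0,\infty)$:

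$$D_t\le\langle e^{\xi^\top\xi'}\rangle_{\overline\gamma}-1\le\langle\Psi(|\xi^\top\xi'|)\rangle_{\overline\gamma}\le\langle\Psi(\|\xi\|^2)\rangle_{\overline\gamma}\le\langle\Psi(4\vartheta_t\|x\|^2)\rangle_{\overline\gamma}.$$

Since $\vartheta_tK\lesssim T^{-1/2}$, Lemma 1 and Jensen's inequality give $\mathbb E\langle e^{8\vartheta_t\|x\|^2}\rangle_{\overline\gamma}\lesssim1$. Cauchy–Schwarz then yields $\mathbb ED_t\lesssim\vartheta_t^2K^2$. Hence $\mathcal D\lesssim K^2\log^2T/T=\varepsilon_{\mathsf{disc}}^2$.

Next, $\partial_\gamma\langle x\rangle_\gamma$ is the posterior covariance of $x$ and $f$. Its expected squared norm is at most $\mathbb E[\langle\|x\|^2\rangle_\gamma\langle f^2\rangle_\gamma]\lesssim K^3$. Integrating between $1$ and $\overline\gamma$ gives

$$\mathbb E_{r_t}\|\overline m_t-m_t\|^2\lesssim\nu_t\delta_t^2K^3.$$

These terms contribute $O(K^3\log^5T/T^2)$ to (4.2). This is $O(\varepsilon_{\mathsf{disc}}^2)$ because $K\le\sqrt T/\log T$.

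Finally, $\mathsf{KL}(r_T\|p_T)\le R^2/(2\nu_T)\le1/T$ by convexity. Since $\widehat m_t-m_t=\nu_t(S_t-S_t^\star)$, the lemma follows. ∎

### A.3 Proof of Remark 1

Let $\mathcal B_t$ be the first set in Lemma 3, with $z=C_2\log(dT)$. Then $\Gamma_t(z)\lesssim\sqrt{J\log(dT)}+1$.

For every $t\ge2$, replace $S_t(y)$ by $(y^\circ-y)/a_t$ on $\mathcal B_t\cup\mathcal H$. If $C_2$ is large, Lemma 3 and (4.5) show that the modified estimate has

$$\widehat\varepsilon\le Ce^{J/2+C\sqrt{J\log(dT)}}\varepsilon_{\mathsf{score}}+T^{-2}.$$

Let $\widetilde p_1$ be its output law. The modified and original samplers agree until the first visit to $\mathcal B_t\cup\mathcal H$. After a visit, the modified sampler ends in $\mathcal H$ except with probability $1/T$.

Since $r_1(\mathcal H)\le1/T$, the probability of a visit is at most $\mathsf{TV}(r_1,\widetilde p_1)+2/T$. Thus $\mathsf{TV}(r_1,p_1)\le2\,\mathsf{TV}(r_1,\widetilde p_1)+2/T$. Applying the hypothesis to $\widetilde p_1$ finishes the proof. ∎

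## Appendix B. Proof of Theorem 2

### B.1 Part (a)

In this subsection, $q_t$, $m_t$ and $S_t^\star$ refer to $\mu$. We regard the mixture score as an estimate of $S_t^\star$. Since $w\le1/2$, the mixture posterior mean $\widehat m_t$ satisfies

$$\|\widehat m_t(y)-m_t(y)\|\le\frac{2wG(y)}{q_t(y)},\qquad G(y)=\int(\|z\|+R)\,\varphi_{\nu_t}(y-z)\,\rho(dz).$$

Write $G=G_1+G_2$, where $G_1$ is the contribution of $\|z\|\le M$. Then $\int G_1\le2M$. Take $y=U+\sqrt{v_t}Z$ as in Step 1.

If $\|y\|\le M/4$ and $\|z\|>M$, then $\varphi_{\nu_t}(y-z)/\varphi_{\nu_t}(y-U)\le e^{-\|z\|^2/(8\nu_t)}$. For $C_1$ large, it follows that $G_2(y)\le\varphi_{\nu_t}(y-U)$ whenever $\|y\|\le M/4$.

For $G_1$ we distinguish two cases. If $\delta_t\le0$, then for every $z$,

$$\mathbb E\Big[\frac{\varphi_{\nu_t}(y-z)}{\varphi_{\nu_t}(y-U)}\,\Big|\,U\Big]=\exp\Big(\frac{\delta_t\|z-U\|^2}{2\nu_t}\Big)\le1.$$

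Hence $\mathbb E[G_1(y)/\varphi_{\nu_t}(y-U)]\le2M$.

If $\delta_t>0$, put $\Lambda=J_++C\sqrt{J_+\log T}+1$. By (4.4), $\mathbb P(\ell_t>\Lambda)\le2T^{-2}$. Moreover,

$$\mathbb E\Big[\frac{G_1(y)}{\varphi_{\nu_t}(y-U)}\mathbf 1\{\ell_t\le\Lambda\}\Big]\le e^\Lambda\int G_1\le2Me^\Lambda.$$

By (4.1) and Lemma 1, $q_t(y)\ge e^{-CK}\varphi_{\nu_t}(y-U)$ with probability at least $1-T^{-2}$. In either case, Markov's inequality now shows that

$$\|\widehat m_t-m_t\|\le CwT^2Me^{\Lambda+CK}\le\sqrt{\nu_1}/T$$

outside a set $\mathcal B_t$ with $r_t(\mathcal B_t)\lesssim T^{-2}$. Substituting into (4.3) proves (a). ∎

### B.2 A comparison of norms

Let $\mu$ be the point mass at the origin and $\rho=\mathcal N(0,\tau I_d)$. The sampler is $y_{t-1}=c_t(\|y_t\|)y_t+\sqrt{b_t}Z_t$, where

$$c_t=1-a_t\Big(\frac{1-\pi_t}{\nu_t}+\frac{\pi_t}{\nu_t+\tau}\Big).$$

Here $\pi_t$ is the posterior probability of the outlier component, given by

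$$\log\frac{\pi_t}{1-\pi_t}=\log\frac w{1-w}+\frac{\tau\|y_t\|^2}{2\nu_t(\nu_t+\tau)}-\frac d2\log\Big(1+\frac\tau{\nu_t}\Big).\tag{B.1}$$

Thus $c_t$ is nondecreasing in $\|y_t\|$ and is at least $1-a_t/\nu_t>0$.

Consider a linear chain $\widetilde y_{t-1}=\widetilde c_t\widetilde y_t+\sqrt{b_t}\widetilde Z_t$ with constants $\widetilde c_t\ge0$ and the same initial law. Both norm processes are Markov, and $\|z+\sqrt{b_t}Z\|$ is stochastically increasing in $\|z\|$. Quantile coupling at each step therefore gives

$$\|y_1\|\ge\|\widetilde y_1\|\quad\text{on the event}\quad\big\{c_t(\|\widetilde y_t\|)\ge\widetilde c_t\text{ for all }t\ge2\big\}.\tag{B.2}$$

### B.3 Part (b)

Put $\tau'=(1-1/T)\tau$. Choose $\widetilde c_t=1-a_t/\nu_t$ for $t>t_0$, and $\widetilde c_t=1-a_t/(\nu_t+\tau')$ for $t\le t_0$. Let $\widetilde v_tI_d$ be the covariance of $\widetilde y_t$.

*The variance of the linear chain.* Set $E_t=\nu_t+\tau'-\widetilde v_t$. Since $\widetilde v_{t_0}=v_{t_0}\ge\nu_{t_0}+\tau$, we have $E_{t_0}\le0$. For $t\le t_0$, the relations $a_t=\nu_t-\nu_{t-1}$ and $b_t\ge a_t\nu_{t-1}/\nu_t$ give

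$$E_{t-1}=\widetilde c_t^{\,2}E_t+a_t\widetilde c_t-b_t\le\widetilde c_t^{\,2}E_t+\frac{a_t^2\tau'}{\nu_t(\nu_t+\tau')}\le\max\{E_t,0\}+h_t^2\tau.$$

Hence $\widetilde v_t\ge\nu_t+(1-\zeta)\tau$ for $t\le t_0$, where $\zeta=1/T+\sum_th_t^2\lesssim\log^2T/T$.

Let $\zeta'=\sqrt{8\log T/d}$. By Lemma 5, with probability at least $1-1/T$,

$$\|\widetilde y_t\|^2\ge(1-\zeta')\,d\,\big(\nu_t+(1-\zeta)\tau\big)\qquad\text{for all }t\le t_0.\tag{B.3}$$

*The outlier component stays dominant.* Put $z_t=\tau/\nu_t$ and $z_*=z_{t_0}\le1$. For $z\ge0$ we have

$$\frac{dz^2}{4(1+z)}\le\mathcal J(z)\le\frac{dz^2}4.$$

In particular, $\zeta'/z_*\le\sqrt{2\log T/J_0}$. On the event (B.3), for $t\le t_0$, the log-odds (B.1) evaluated at $\widetilde y_t$ are at least

$$\log w+\mathcal J(z_t)-\frac d2\Big(\frac{\zeta z_t^2}{1+z_t}+\zeta'z_t\Big)\ge\log w+\mathcal J(z_t)\Big(1-2\zeta-\frac{4\zeta'}{z_*}\Big)\ge\frac{\theta J_0}2.$$

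The last step uses $z_t\ge z_*$ and the assumption that $T$ and $J_0/\log T$ are large.

For $t\le t_0$, the condition $c_t\ge\widetilde c_t$ is equivalent to $1-\pi_t\le\nu_t/(T(\nu_t+\tau'))$. It therefore holds once the log-odds exceed $C\log T$. For $t>t_0$ it always holds. So (B.2) applies on the event (B.3). Using $\nu_1\le\tau/z_*$, we obtain

$$\frac{\|y_1\|^2}d\ge\nu_1+\tau\Big(1-\zeta-\zeta'-\frac{\zeta'}{z_*}\Big)\ge\nu_1+(1-\theta)\tau.\qquad∎$$

## Appendix C. Proofs of Corollary 1 and Theorem 3

We first give a lower bound that needs no assumption on the schedule or the design.

**Lemma 4.** *Let $p_{\mathsf{data}}=\mathcal N(0,\lambda I_d)$ with $0\le\lambda\le1$, and let $\kappa\in(0,1]$. Suppose that with exact scores $y_{t_0}\sim\mathcal N(0,vI_d)$, where $|v/(\lambda+\nu_{t_0})-1|\ge\kappa$.*

*(i) If $t_0=1$, exact scores give $\mathsf{TV}(q_1,p_1)\ge1-Ce^{-c\kappa^2d}$.*

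*(ii) If $t_0\ge2$ and $\eta_{t_0}\ne0$, there is an estimate with*

$$\varepsilon_{\mathsf{score}}^2\le Cd\big(\eta_{t_0}^{-2}+\beta_1^{-1}\big)e^{-c\kappa^2d},\qquad \mathsf{TV}(q_1,p_1)\ge1-CTe^{-c\kappa^2d}.$$

*The constants are universal.*

*Proof.* Let $\mathcal S_t$ be the shell on which $\|y\|^2/(d(\lambda+\nu_t))$ is within $\kappa/2$ of $1$. By Lemma 5, both $q_t(\mathcal S_t^c)$ and $\mathbb P(y_{t_0}\in\mathcal S_{t_0})$ are at most $2e^{-c\kappa^2d}$. This proves (i).

For (ii), put $\varrho^2=d(\lambda+\nu_{t_0})$ and fix a vector $z$ of norm $10\varrho$. Set $S_{t_0}=z/a_{t_0}$ outside $\mathcal S_{t_0}$. For $t<t_0$, set $S_t=0$ outside $\mathcal S_t$. Use the exact score everywhere else.

In the original scale, the constant $z/a_{t_0}$ has squared norm at most $100d/\eta_{t_0}^2$. The exact score has squared norm at most $\beta_1^{-1}$ times a $\chi_d^2$ variable. Cauchy–Schwarz gives the bound on $\varepsilon_{\mathsf{score}}$.

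For $t<t_0$, the vector

$$\widetilde y_t=z+y_{t_0}+\sum_{i=t+1}^{t_0}\sqrt{b_i}Z_i$$

has law $\mathcal N(z,v'I_d)$ for some $v'\ge0$. We claim that $\mathbb P(\|\widetilde y_t\|^2\le2\varrho^2)\le e^{-cd}$.

- If $v'd\ge4\varrho^2$, stochastic monotonicity in $\|z\|$ bounds this probability by $\mathbb P(\chi_d^2\le d/2)$.
- If $v'd<4\varrho^2$, then $\|\widetilde y_t-z\|\le4\varrho$ except with probability $\mathbb P(\chi_d^2\ge4d)$.

The ball $\{\|y\|^2\le2\varrho^2\}$ contains every $\mathcal S_t$ with $t<t_0$. So, except with probability $CTe^{-c\kappa^2d}$, the sampler follows $\widetilde y_t$ and ends outside $\mathcal S_1$. ∎

### C.1 Proof of Corollary 1

If $\delta_1=0$, then $r_1=\mu*\mathcal N(0,\nu_1I_d)$. Sufficiency in the first and third models follows from Theorem 1(a). In the second it follows from Theorem 2(a), since $J_+=0$ and $\mathsf{TV}(q_1,r_1)\le w$.

For necessity, let $\mu$ be the point mass at the origin. If $\delta_1\ne0$, Lemma 4(i) applies in all three models. In the third model, Lemma 4(ii) handles any other nonzero $\delta_t$.

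It remains to treat the second model when $\delta_1=0$ and $\delta_{t_0}>0$. Take $\rho=\mathcal N(0,\tau I_d)$ with $\tau=\delta_{t_0}\nu_{t_0}$, and $w=e^{-\sqrt d}$. Apply (B.2) with $\widetilde c_{t_0}=1-a_{t_0}/(\nu_{t_0}+\tau/2)$, and with $\widetilde c_t=1-a_t/\nu_t$ for all other $t$.

As $d\to\infty$, the log-odds at $\widetilde y_{t_0}$ equal $\mathcal J(\delta_{t_0})+o(d)$ in probability. The event in (B.2) therefore has probability tending to one.

Compared with (2.2), one factor has strictly increased, and all factors are positive. Hence $\widetilde v_1>v_1=\nu_1$, with a gap independent of $d$. The statistic $\|y_1\|^2/d$ then separates $p_1$ from $q_1$. ∎

### C.2 Proof of Theorem 3

For design (1.2) and a point mass, (4.2) gives $\mathsf{KL}(q_1\|p_1)\le\mathsf{KL}(P\|Q)=\mathcal L$. Both sides vanish for the origin with exact scores, so the supremum is $0$. Any other design falls into one of three cases.

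*Case 1: $v_1\ne\nu_1$.* Take the origin with exact scores. Then $\mathcal L=0$, while $\mathsf{KL}(q_1\|p_1)$ is infinite or grows linearly in $d$.

*Case 2: $v_1=\nu_1$ and $\eta_t\ne\eta_t^\star$ for some $t$.* Let $d=1$, and let the target be the point $u$. Use $S_t(y)=(u+e_t-y)/\nu_t$ with constants $e_t$, and put $e_{T+1}=-u$. For $2\le t\le T$, define

$$\psi_t=\frac{a_t}{\nu_t}\prod_{i=2}^{t-1}\Big(1-\frac{a_i}{\nu_i}\Big),\qquad \omega_t=\frac{\nu_1}{\nu_{t-1}}-\frac{\nu_1}{\nu_t}.$$

Also put $\psi_{T+1}=\prod_{i=2}^T(1-a_i/\nu_i)$ and $\omega_{T+1}=\nu_1/\nu_T$. Both sequences sum to one.

The output is Gaussian with mean $u+\sum_t\psi_te_t$ and variance $\nu_1$. Therefore

$$\mathsf{KL}(q_1\|p_1)=\frac{(\sum_t\psi_te_t)^2}{2\nu_1},\qquad \mathcal L=\frac{\sum_t\omega_te_t^2}{2\nu_1}.$$

Comparing tail sums shows that $\psi=\omega$ only if $1-a_t/\nu_t=\nu_{t-1}/\nu_t$ for all $t$, which means $\eta=\eta^\star$. So here $\chi:=\sum_t\psi_t^2/\omega_t>1$ by Cauchy–Schwarz. Choosing $e_t=N\psi_t/\omega_t$ for $2\le t\le T+1$ gives

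$$\mathsf{KL}(q_1\|p_1)-\mathcal L=\frac{N^2\chi(\chi-1)}{2\nu_1}\to\infty\qquad(N\to\infty).$$

*Case 3: $v_1=\nu_1$ and $\eta=\eta^\star$, but $\sigma\ne\sigma^\star$.* By (2.3), $\delta_{t_0}\ne0$ for some $t_0\ge2$. As $d\to\infty$, Lemma 4(ii) gives $\mathcal L\to0$ and $\mathsf{TV}(q_1,p_1)\to1$. The latter forces $\mathsf{KL}(q_1\|p_1)\to\infty$. ∎

## Appendix D. Proof of Theorem 4

Let $\kappa=c_0/T$ for a small universal constant $c_0$. Let $v_t^0$ and $v_t^1$ be the variances of the exact-score sampler on the point mass and on $\mathcal N(0,\lambda I_d)$. They satisfy $v_T^0=v_T^1$ and

$$v_{t-1}^j=\Big(1-\frac{a_t}{j\lambda+\nu_t}\Big)^2v_t^j+b_t,\qquad j=0,1.$$

Call $t\ge2$ *active* if $|a_t|\ge\kappa\nu_t/T$. Call $t$ a *checkpoint* if it is active or equal to $1$. Put $e_t^j=v_t^j/(j\lambda+\nu_t)-1$.

**Claim.** *Some checkpoint $t$ has $|e_t^j|>\kappa$ for some $j$.*

An active step has $|\eta_t|\ge\kappa\beta_1/T$. The theorem therefore follows from the claim and Lemma 4.

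### D.1 Proof of the claim

Suppose that the claim fails. Dividing $\nu_t,a_t,b_t,v_t^j$ by $\lambda$, we may assume $\lambda=1$ and $\nu_1\le1/4$. Let $g_t=v_t^1-v_t^0$. At every checkpoint with $\nu_t\le1$, we have $|g_t-1|\le3\kappa$.

Let $t_0$ be the largest checkpoint with $\nu_{t_0}\le1$. Let $t_1$ be the smallest active index above $t_0$, or $T+1$ if there is none.

*Inactive steps have little effect.* At an inactive step, $v_{t-1}^j=(1+O(\kappa/T))v_t^j+b_t$ with $b_t\ge0$. If $t<t_1$, the next checkpoint that the sampler reaches has noise level at most $1$, so $v_t^j\le8$.

Together, the inactive steps below $t_1$ thus change $g$ by $O(\kappa)$ and decrease $v^0$ by at most $O(\kappa)$. In particular,

$$g_{t_1-1}=1+O(\kappa),\qquad v_{t_1-1}^j\le8.\tag{D.1}$$

Since $g_T=0$, this shows that $t_1\le T$.

*The step at $t_1$ is short.* Write $a=a_{t_1}$ and $\nu=\nu_{t_1}>1$. Then

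$$v_{t_1-1}^j=(1+e_{t_1}^j)\frac{(j+\nu-a)^2}{j+\nu}+b_{t_1}.$$

Both fractions are $O(1)$ by (D.1). Subtracting the two equations gives

$$g_{t_1-1}=\frac{(1+\nu-a)^2}{1+\nu}-\frac{(\nu-a)^2}\nu+O(\kappa)=1-\frac{a^2}{\nu(1+\nu)}+O(\kappa).$$

Comparing with (D.1) yields $|a|\lesssim\sqrt\kappa\,\nu$. It follows that $v_{t_1-1}^0\ge1-O(\sqrt\kappa)$, and hence $v_{t_0}^0\ge1-O(\sqrt\kappa)$.

*The remaining steps cannot remove this variance.* At an active $t\le t_0$,

$$v_{t-1}^j-v_t^j=(1+e_t^j)\Big(-2a_t+\frac{a_t^2}{j+\nu_t}\Big)+b_t.\tag{D.2}$$

Since $\nu_t\le1$, subtraction gives

$$g_{t-1}-g_t\le4\kappa|a_t|-\frac{a_t^2}4\le32\kappa^2-\frac{a_t^2}8.$$

We also have $g_1-g_{t_0}\ge-6\kappa$. Summing over the active $t\le t_0$ yields $\sum a_t^2\lesssim\kappa+T\kappa^2\lesssim\kappa$. By Cauchy–Schwarz, $\sum|a_t|\lesssim\sqrt{T\kappa}=\sqrt{c_0}$.

By (D.2), each such step decreases $v^0$ by at most $3|a_t|$. So $v_1^0\ge1-O(\sqrt{c_0})$. For small $c_0$, this contradicts $v_1^0\le(1+\kappa)/4$. ∎

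### D.2 Proof of (3.1)

The scores of $\mu*\mathcal N(0,\lambda I_d)$ are those of $\mu$ at noise levels $\nu_t+\lambda$. Define $v_t$ and $\delta_t$ with these levels, keeping $v_T=\nu_T$. For design (1.2), we have $-1/T\le\delta_T\le0$ and

$$\delta_{t-1}=\frac{\nu_{t-1}+\lambda}{\nu_t+\lambda}\,\delta_t-\frac{a_t}{\nu_t+\lambda}\cdot\frac{a_t\lambda}{\nu_t(\nu_{t-1}+\lambda)}.$$

This is a convex combination of $\delta_t$ and a number in $[-h_t,0]$. Hence $|\delta_t|\lesssim\log T/T$ for all $t$.

Raising the noise levels only decreases $\vartheta_t$ and the normalized cell diameters, so the proof of Theorem 1(a) applies unchanged. The condition $T\ge\sqrt d\log^2T$ makes its exponential factor $O(1)$. Adding $\mathsf{TV}(q_1,r_1)\lesssim\sqrt d\,|\delta_1|$ gives (3.1). ∎

## Appendix E. A technical lemma

**Lemma 5** (Laurent and Massart, 2000, Lemma 1). *For every $z>0$,*

$$\mathbb P\big(\chi_d^2\ge d+2\sqrt{dz}+2z\big)\le e^{-z},\qquad \mathbb P\big(\chi_d^2\le d-2\sqrt{dz}\big)\le e^{-z}.$$
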